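# Partial Price Differentiation Beyond Logarithmic Utilities: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a provider that has complete information and sells a limited resource, at no more than $J$ unit prices, to $I$ groups of users with utilities $\theta_iu(s)$. For $u(s)=\ln(1+s)$, Li and Huang showed that each price should serve consecutive groups, which gives an $O(I^J)$ algorithm. We ask how much of this is owed to the logarithm. For every *regular* $u$ (demand is analytic and efficiently computable, and revenue is strictly concave where it rises), we determine the complexity of computing the optimal revenue when $J$ is part of the input. The problem is polynomial for isoelastic demand and for three further utilities: the quadratic, the logarithm, and one other. For every other regular utility it is weakly NP-hard and, under the Exponential Time Hypothesis, has no $g(J)\,n^{o(J)}$ algorithm on inputs of length $n$. The consecutive structure is more robust. It holds for all utilities with hyperbolic absolute risk aversion, including the shifted $\alpha$-fair family. It fails for the logarithm with a peak-rate cap, where two prices are already weakly NP-hard to optimize.

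## I. Introduction

A network provider may distinguish thousands of kinds of users and still wish to post only a few prices. It must then decide who pays which price. The decisions are coupled, because all users draw on one resource.

Li and Huang [1] formulated this *partial price differentiation* ($PP$) problem and solved it for the utility $\theta_i\ln(1+s)$. They showed that the groups sharing a price can be taken consecutive in willingness to pay. They also extended complete price differentiation to general concave utilities, but treated $PP$ only for the logarithm. This suggests two questions.

1. For which utility functions can the optimal $J$ prices be computed efficiently?
2. Beyond the logarithm, is it still optimal to cluster consecutive groups?

Our results are the following.

- *A dichotomy.* Fix a regular utility (Definition 1), and let $J$ be part of the input. The problem is polynomial if demand is isoelastic or, up to units, equals $x^{k-1}(x-1)^+$ with $k\in\{0,1,2\}$, where $x$ is willingness to pay divided by price (Theorem 1). The logarithm is the case $k=1$. In all other cases the problem is NP-hard, and under the Exponential Time Hypothesis (ETH) the exponent of the running time cannot be $o(J)$ (Theorem 2).
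- *Consecutive clusters.* For every utility with hyperbolic absolute risk aversion (HARA), optimal clusters are consecutive, even if groups may be divided (Theorem 3). Thus $O(I^J)$ candidates suffice for the whole shifted $\alpha$-fair family. For rational $\alpha\ne1$, the linear exponent is optimal under ETH.
- *Peak rates.* With the logarithm and a cap on each user's rate, consecutive clusters can be suboptimal, and the problem is NP-hard for $J=2$ (Theorem 4).

All hardness results are in the weak sense: numbers are written in binary and high precision is required. They do not exclude good approximations.

The closest work is [1], whose super-group device we reuse. The partition step of Theorem 1 is an instance of the consecutive-optimizer principle of Chakravarty, Orlin and Rothblum [2]. Cui and Hamilton [3] study joint segmentation and pricing without a shared resource, and obtain hardness in general and an efficient algorithm under log-concave valuation noise. Bergemann, Castro and Weintraub [4] and Jin and Li [5] bound the revenue lost by using one or a few prices, the latter under scarce inventory. To our knowledge, no earlier work classifies utility functions by the complexity of this problem.

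Our reduction hides a number problem in the second-order terms of the revenue. Chen et al. [6] used this idea for item pricing. Lower bounds from ETH through sums over several lists go back to Pătraşcu and Williams [7].

## II. System Model

A provider owns $S>0$ units of resource. Group $i$ has $N_i$ users with utility $\theta_iu(s)$, where $\theta_1>\dots>\theta_I>0$. The function $u$ is continuous, concave and nondecreasing, with $u(0)=0$. At unit price $p$, a user of group $i$ buys $d(\theta_i/p)$, where $d(x)$ is the smallest maximizer of $xu(s)-s$. The provider solves

$$
PP:\quad R^*=\max_{p_i\in(0,\infty]}\ \sum_iN_ip_i\,d(\theta_i/p_i)\quad\text{subject to}\quad\sum_iN_id(\theta_i/p_i)\le S,\quad|\{p_1,\dots,p_I\}|\le J .
$$

An infinite price earns nothing. Groups that share a price form a *cluster*.

The utility is fixed. An input consists of rational $\theta_i$ and $S$, integers $N_i$ and $J$, all in binary, and a precision $L$ in unary. The task is to compute $R^*$ to within $2^{-L}$. We write $n$ for the input length, and allow real $N_i$ in the analysis.

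**Definition 1.** The utility $u$ is *regular* if:

1. $d$ is finite and continuous, vanishes on some $[0,x_0]$ with $x_0\ge0$, and is real-analytic with $d'>0$ on $(x_0,\infty)$;
2. the revenue $r(s)=su'(s)$, for $0<s<\sup d$, satisfies $r''(s)<0$ wherever $r'(s)\ge0$;
3. on each compact subinterval of $(x_0,\infty)$, $d$ can be evaluated to $L$ bits in time polynomial in $L$.

Note that $r(0+)=0$, since $su'(s)\le u(s)$. Also $r(d(x))=d(x)/x$ for $x>x_0$. Replacing $d(x)$ by $c_1d(c_2x)$ only changes units.

Call the unused resource the *slack*. For any number $\lambda$,

$$
\text{revenue}=\lambda S+\sum_iN_i(p_i-\lambda)\,d(\theta_i/p_i)-\lambda\cdot\text{slack}.\tag{1}
$$

We call $(p-\lambda)d(\theta/p)$ the *profit* from a user at cost $\lambda$.

**Lemma 1.** Let $d$ be continuous and nondecreasing, with $d(x)/x\to0$ as $x\to0$.

(i) The optimum $R^*$ is attained. It is nondecreasing in each $\theta_i$, in each $N_i\ge0$ and in $S$. It is homogeneous of degree one in $\boldsymbol\theta$, and also in $(\boldsymbol N,S)$. The same holds for the best revenue of any fixed partition.

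(ii) If $d(x)>0$ exactly when $x>1$, then at every optimum the buyers are exactly the users of groups $1,\dots,K$, for some $K$.

The statements about $R^*$ and its optima also hold if groups may be divided among prices in arbitrary fractions.

*Proof.* Along a maximizing sequence, let the assignments and the prices in $[0,\infty]$ converge. A cluster whose price tends to $0$ earns nothing in the limit and can be priced at $\infty$. For the other clusters, demand and revenue converge. This proves attainment.

If a cluster gains users, or their willingness to pay rises, raise its price until its total demand returns to the old value. Revenue does not fall. This proves monotonicity, and homogeneity is immediate.

For (ii), let $p$ be the lowest price at which anything is bought. Users with $\theta_i\le p$ buy nothing. If some users with $\theta_i>p$ bought nothing, moving them to $p$ and then raising $p$ as above would strictly increase revenue. ∎

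In particular, the admission control allowed in [1] never helps. Also, relative errors of at most $\xi$ in the data change $R^*$ by a factor between $(1-\xi)^2$ and $(1+\xi)^2$.

## III. Partial Price Differentiation with Isoelastic and Exceptional Utilities

Demand is *isoelastic* if $d(x)=x^\gamma$ up to units, where necessarily $\gamma>1$. In this case take the market-clearing single price $p$ and set $\lambda=p(1-1/\gamma)$. The price $p$ maximizes every user's profit at cost $\lambda$, so it is optimal by (1).

We call $u$ *exceptional* if, up to units, $d(x)=x^{k-1}(x-1)^+$ with $k\in\{0,1,2\}$. Each of these has a concave $r$.

| $k$ | $u(s)$ | $r(s)$ |
|---|---|---|
| 0 | $s-s^2/2$ for $s\le1$, then constant | $s(1-s)$ |
| 1 | $\ln(1+s)$ | $s/(1+s)$ |
| 2 | $2r(s)-\ln(1+r(s))$ | $(\sqrt{1+4s}-1)/2$ |

### A. Super-groups

Suppose that $d=\psi^+$, where $\psi(x)>0$ exactly when $x>1$. Suppose also that each set $C$ of groups has a *super-group* $(N^C,\theta^C)$ satisfying

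$$
\sum_{i\in C}N_i\psi(\theta_i/p)=N^C\psi(\theta^C/p)\quad\text{for all }p .
$$

For a partition $\mathcal P$ of $\{1,\dots,K\}$ into at most $J$ clusters, define

$$
\hat R(\mathcal P)=\max\Big\{\sum_{C\in\mathcal P}N^C\theta^Cr(s^C/N^C):\ s^C\ge0,\ \sum_Cs^C\le S\Big\}.\tag{2}
$$

**Lemma 2.** We always have $\hat R(\mathcal P)\le R^*$. Equality holds if $\mathcal P$ is the partition of the buyers at an optimum, and that optimum then solves (2).

*Proof.* At every price, a cluster demands at least as much as its super-group. It can therefore be sold $s^C$ at no lower a price. The groups beyond $K$ can be added by Lemma 1. If all groups of a cluster buy, the two demands coincide, which gives equality. ∎

### B. Solving the Partition Problem

For an exceptional utility, put $A=\sum_{i\in C}N_i\theta_i^k$ and $B=\sum_{i\in C}N_i\theta_i^{k-1}$. The super-group has $\theta^C=A/B$ and $N^C=A/(\theta^C)^k$. For $0<\lambda\le\theta^C$, its best profit is

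$$
\max_p\,(p-\lambda)(Ap^{-k}-Bp^{1-k})=
\begin{cases}
-\lambda A/2+\lambda^2B/4+A^2/(4B),&k=0,\\
A+\lambda B-2\sqrt{\lambda AB},&k=1,\\
A/(4\lambda)-B/2+\lambda B^2/(4A),&k=2.
\end{cases}\tag{3}
$$

Each line is linear in $(A,B)$ except for its last term. That term is $\lambda^{k/2}V(A,B)$, where $V$ is convex, homogeneous of degree one, and independent of $\lambda$. Write $V(\mathcal P)$ for the sum of $V$ over clusters. Partitions can thus be ranked without knowing the shadow price of the resource.

**Theorem 1.** For a regular utility that is isoelastic or exceptional, $PP$ is solvable in polynomial time, with $J$ part of the input.

*Proof.* Only the exceptional case remains. First, $V(\mathcal P)$ has a consecutive maximizer, as in [2]. Indeed, replace each cluster's $V$ by its tangent linear form, and move every group to the form that is largest for it. This does not decrease $V(\mathcal P)$. It also produces intervals, because the forms are compared through affine functions of $\theta_i$. Dynamic programming over prefixes therefore finds a maximizer $\mathcal P_K$ for every $K$, using $O(JI^2)$ evaluations of $V$. We return $\max_K\hat R(\mathcal P_K)$.

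To see that this is $R^*$, let $\Phi_{\mathcal P}(\lambda)$ be $\lambda S$ plus the best profits of the super-groups. This function is convex, and $\hat R(\mathcal P)=\inf_{\lambda>0}\Phi_{\mathcal P}(\lambda)$ by duality. In particular, $\hat R$ can be computed to any precision in polynomial time.

Let $\mathcal P^*$ partition the buyers $1,\dots,K$ of an optimum. Its multiplier in (2) is $\theta^Cr'(s^C/N^C)$, which is below the price of each cluster $C$, and hence below $\theta_K$. So $\Phi_{\mathcal P^*}\ge R^*$, and $\Phi_{\mathcal P^*}$ has nonnegative left slope at $\theta_K$. By (3),

$$
\Phi_{\mathcal P_K}(\lambda)-\Phi_{\mathcal P^*}(\lambda)=\lambda^{k/2}\big(V(\mathcal P_K)-V(\mathcal P^*)\big)\qquad(0<\lambda\le\theta_K).
$$

The right side is nonnegative and nondecreasing. Hence $\Phi_{\mathcal P_K}\ge R^*$ on $(0,\theta_K]$, and by convexity also beyond $\theta_K$. Lemma 2 gives $\hat R(\mathcal P_K)=R^*$.

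Finally, $\Phi_{\mathcal P}$ increases beyond $\theta_1$. The same argument therefore shows that an error $\xi$ in maximizing $V$ costs at most $\xi\theta_K^{k/2}(1+\theta_1/\theta_K)$. Polynomially many bits suffice. ∎

## IV. Partial Price Differentiation with All Other Regular Utilities

We now show that the list above is complete. The idea is to find users whose assignment does not affect profit but does affect resource use. Assigning such users is a subset-sum problem.

### A. Anchors and Pivots

Let $u$ be regular and not isoelastic, and set $\lambda=1$. The profit from type $\theta$ is $\theta r(s)-s$, where $s=d(\theta/p)$. If $\theta=1/r'(s)>0$, this profit is unimodal in $p$, with a nondegenerate maximum at the *ideal price* $q=u'(s)/r'(s)>1$.

The ideal price is analytic in $s$. It is not constant, since otherwise $d$ would be a power. On some compact interval $Q$ we can therefore label types by their ideal prices, $\theta=\theta(q)$, with $\theta$ analytic and $\theta'\ne0$. Put

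$$
D(q,p)=d(\theta(q)/p),\qquad f(q,p)=(p-1)D(q,p).
$$

Since $f_p(q,q)=0$, we have $f_{qp}=-f_{pp}>0$ on the diagonal. Shrink $Q$ so that, near $Q\times Q$, these functions are analytic and

$$
D>0,\quad D_p<0,\quad f_{pp}<0,\quad f_{qp}>0,\quad f_p=(q-p)\,\omega(q,p)\ \text{ with }\omega>0 .
$$

By unimodality, uniformly for $q\in Q$ and $p\in(0,\infty]$,

$$
f(q,q)-f(q,p)=\Omega\big(\min\{(p-q)^2,1\}\big).\tag{4}
$$

An *anchor* at $p$ with spread $\eta$ consists of two groups:

- mass $2\omega(p+2\eta,p)$ with label $p-\eta$;
- mass $\omega(p-\eta,p)$ with label $p+2\eta$.

Let $F$ and $G$ be its total profit and demand as functions of a common price. The masses are chosen so that $F'(p)=0$. Put

$$
H=-F''(p)>0,\qquad\rho(p,\eta)=-G'(p)/H>0 .
$$

Thus $\rho$ is the anchor's pass-through rate from cost to price (see [8]).

The *pivot* between the prices $c-h$ and $c+h$ is the label $q^*$ with $f(q^*,c-h)=f(q^*,c+h)$. Apply the implicit function theorem to $\frac1{2h}\int_{c-h}^{c+h}f_p(q,p)\,dp=0$. It shows that $q^*$ is analytic in $(c,h)$, with $q^*=c+O(h^2)$. Define the analytic function

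$$
\kappa(c,h,\eta)=\Big[D(q^*,p)-\rho(p,\eta)f_p(q^*,p)\Big]_{p=c-h}^{p=c+h}.\tag{5}
$$

This is the rate at which total demand changes when pivot users move from the lower anchor to the upper one and both prices are reoptimized.

**Lemma 3.** If $\kappa$ vanishes identically near some point $(c,0,0)$ with $c$ interior to $Q$, then $u$ is exceptional.

The proof is in Appendix A.

### B. Hardness

**Theorem 2.** Let $u$ be regular, and neither isoelastic nor exceptional. Then $PP$, with $J$ part of the input, is NP-hard. Unless ETH fails, it cannot be solved in time $g(J)\,n^{o(J)}$ for any function $g$.

The proof is in Appendix B. Heavy anchors fix the $J$ prices. Between each pair of anchors we place light groups near the pivot, tuned so that all consecutive cuts tie in profit up to second order. Since $\kappa\ne0$, the cuts use different amounts of resource. The best choice is one that exactly fills the capacity.

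## V. Consecutive Clusters

### A. HARA Utilities

For real $\beta$, the HARA utility $u_\beta$ is defined by

$$
u_\beta'(s)=(1+\beta s)^{-1/\beta},\qquad d(x)=\Big(\frac{x^\beta-1}{\beta}\Big)^+ .
$$

For $\beta=0$ take limits. For $\beta<0$ the utility is constant beyond $s=-1/\beta$. Up to units, $\beta=1/\alpha>0$ gives the $\alpha$-fair utility of [9] shifted to $u'(s)=(1+s)^{-\alpha}$. We have

$$
r'=(1+\beta s)^{-1/\beta-1}\big(1-(1-\beta)s\big),\qquad r''=-(1+\beta s)^{-1/\beta-2}\big(2-(1-\beta)s\big).
$$

So $u_\beta$ is regular for rational $\beta$, and it is exceptional only for $\beta=\pm1$.

**Theorem 3.** Let $u=u_\beta$ for any real $\beta$, and allow groups to be divided among prices. At every optimum, the buyers are groups $1,\dots,K$ for some $K$, none of these groups is divided, and their prices satisfy $p_1\ge\dots\ge p_K$.

The proof is in Appendix C. The main point is that no group is divided. This does not follow from single crossing, as Theorem 4 below shows.

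**Corollary 1.** For $u_\beta$, the problem $PP$ reduces to $O(I^J)$ concave resource allocation problems, each with at most $J$ variables. For rational $\beta\ne\pm1$, it is NP-hard, and under ETH the exponent cannot be reduced to $o(J)$.

*Proof.* Super-groups exist: $N^C=\sum_{i\in C}N_i$, and $\theta^C$ is the weighted power mean of order $\beta$. There are $\sum_{j\le J}\binom Ij$ consecutive partitions of prefixes. For each of them, (2) is a concave program once $r$ is restricted to the range where it rises. Apply Lemma 2 and Theorems 2 and 3. ∎

### B. Logarithmic Utility with a Peak Rate

A cap on each user's rate takes us outside the regular class. It also destroys the consecutive structure.

**Theorem 4.** For $u(s)=\ln(1+\min\{s,1\})$, the problem $PP$ is NP-hard for $J=2$. There is an instance with four groups and two prices in which no optimal partition is consecutive.

The proof is in Appendix D.

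## VI. Connections with the Classical Output Theorem

Pigou [10] and Robinson [11] showed that, with linear demands and all markets served, price discrimination leaves total output unchanged. See [12] for the general theory of the output effect.

The exceptional utilities extend this fact. Replace the capacity by a unit cost $\lambda$, and compare two partitions under which all groups buy. Output is minus the derivative of optimal profit with respect to $\lambda$, so (3) gives

$$
\lambda\cdot\Delta\text{output}=-\tfrac k2\,\Delta\text{profit}.
$$

The case $k=0$ is the classical theorem. For $k=2$, regrouping leaves revenue unchanged. For the logarithm, half of any gain in profit is added revenue and half is saved cost.

Lemma 3 is a local converse. If moving a marginal user never changes output when it leaves profit unchanged, then a regular utility is isoelastic or exceptional. By Theorems 1 and 2, this property separates the polynomial cases from the NP-hard ones.

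## VII. Conclusion

The two features of the logarithmic model have different scope. Consecutive clusters remain optimal throughout the HARA family. Among regular utilities, and unless P = NP, polynomial time for an unrestricted number of prices is confined to isoelastic demand and three exceptional utilities. We have not classified the utilities for which a fixed number of prices is tractable. Theorems 3 and 4 show that both outcomes occur among concave utilities.

## Appendix

### A. Proof of Lemma 3

*Step 1: pass-through depends only on the price.* Write $\rho(p)=\rho(p,0)=D_p(p,p)/f_{pp}(p,p)$. Divide $\kappa=0$ by $2h$ and let $h\to0$. Since $f_p(c,c)=0$, we get $D_p(c,c)=\rho(c,\eta)f_{pp}(c,c)$. Hence $\rho(p,\eta)=\rho(p)$ locally.

The function $E(q,p)=(\rho(p)f_{pp}-D_p)/f_p$ is analytic, because its numerator vanishes at $q=p$. The identity $\rho(p,\eta)=\rho(p)$ says that the mass-weighted sum of $Ef_p$ over an anchor is zero. The mass-weighted sum of $f_p$ is also zero, and its two terms are nonzero for $\eta\ne0$. Thus $E(p+2\eta,p)=E(p-\eta,p)$.

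Since $2^j\ne(-1)^j$ for $j\ge1$, comparing Taylor coefficients shows that $E$ does not depend on $q$:

$$
\rho(p)f_{pp}-D_p=E(p)f_p .\tag{6}
$$

*Step 2: a linear differential equation.* Put $\phi(z)=d(e^z)$ and $w=1-1/p$. At $z=\ln(\theta/p)$,

$$
D_p=-\phi'/p,\qquad f_p=\phi-w\phi',\qquad f_{pp}=\big(w\phi''-(2-w)\phi'\big)/p .\tag{7}
$$

For fixed $p$, equation (6) is therefore an equation $\phi''=\sigma\phi'-\nu\phi$ with constant coefficients. By analyticity it holds wherever $\phi>0$. The functions $\phi$ and $\phi'$ are linearly independent, as $d$ is not a power. So $\sigma$ and $\nu$ do not depend on $p$. Comparing the coefficients of $\phi$ and $\phi'$ in (6) gives

$$
\rho=\frac1{M(w)},\qquad E=-\frac{\nu w(1-w)}{M(w)},\qquad M(w)=2-(\sigma+1)w+\nu w^2 .
$$

*Step 3: three solutions.* Let $\chi(p)=E(p)+\rho'(p)$. By (6), $\partial_p(D-\rho f_p)=-\chi f_p$. Integrating by parts,

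$$
0=\kappa(c,h,0)=\int_{c-h}^{c+h}\chi'(p)\,\big[f(q^*,p)-f(q^*,c+h)\big]\,dp .
$$

The bracket is positive inside the interval, by strict concavity. Taking $h$ small shows that $\chi'(c)=0$, so $\chi$ is locally constant. But $dw/dp=(1-w)^2$, and so

$$
\chi=-\frac{\nu w(1-w)}{M(w)}-\frac{(1-w)^2M'(w)}{M(w)^2}.
$$

Suppose $M$ has a complex root other than $1$, of multiplicity $j$. There the second term has a pole of order $j+1$, and the first has a pole of order at most $j$. This is impossible for a constant function. Hence $M=2(1-w)^k$ with $k\in\{0,1,2\}$.

The corresponding pairs $(\sigma,\nu)$ are $(-1,0)$, $(1,0)$ and $(3,2)$. In each case the characteristic roots are $k$ and $k-1$. Thus $d(x)=Ax^k-Bx^{k-1}$ on $(x_0,\infty)$, with $AB\ne0$. Positivity for large $x$ gives $A>0$. Since $d(x)/x\to0$ as $x\downarrow x_0$, we get $B>0$ and $x_0=B/A$. So $u$ is exceptional. ∎

### B. Proof of Theorem 2

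We reduce from the following problem. We are given $m$ lists of integers $0=z_{b0}<z_{b1}<\dots<z_{bn_b}$, with $n_b\ge1$, and a positive integer $t$. Can one entry be chosen from each list so that the sum is $t$? Let $Z\ge2$ bound $m$, $t$ and the sum of all entries. All constants below depend only on $u$.

*Step 1: the anchors.* By Lemma 3, $\kappa\not\equiv0$. Expand it in powers of $\eta$ and $h$, with coefficients analytic in $c$. Let $\eta^{j_1}$ be the lowest power of $\eta$ that occurs, and let $h^{j_2}$ be the lowest power of $h$ multiplying it. Choose a compact interval $Q'$ inside $Q$ on which this coefficient has no zero.

Set $\eta=h^{j_2+2}$. For $c\in Q'$ and small $h$, the function $\kappa$ then has a constant sign $\varsigma$, and $|\kappa|\ge h^{O(1)}$.

Take $h=h_0/Z$, with $h_0$ a small constant, and centers $c_1,\dots,c_m\in Q'$ spaced $4h$ apart. Place anchors at $p_b^\pm=c_b\pm h$, and set $J=2m$. We index anchors by $a=(b,\pm)$ and write $F_a,G_a,H_a,\rho_a$ for their data. For block $b$, with pivot $q_b^*$, put

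$$
D_a=D(q_b^*,p_a),\quad g_a=f_p(q_b^*,p_a),\quad\gamma_b=f_q(q_b^*,p_b^+)-f_q(q_b^*,p_b^-),\quad\kappa_b=\kappa(c_b,h,\eta).
$$

Both $\gamma_b$ and $g_b^--g_b^+$ are $\Omega(h)$. The anchor masses, $H_a$ and $\rho_a$ lie between positive constants.

*Step 2: the light groups.* Let $W_b=z_{bn_b}/|\kappa_b|$. The points $z_{bi}/|\kappa_b|$ cut $[0,W_b]$ into intervals $T_{bi}$, of lengths $\ell_{bi}=\Omega(1)$. Define

$$
\varphi_b(y)=\frac{(g_b^+)^2}{2H_b^+}\,y^2+\frac{(g_b^-)^2}{2H_b^-}\,(W_b-y)^2,\qquad\tau_{bi}=-\frac1{\gamma_b\ell_{bi}}\int_{T_{bi}}\varphi_b'(y)\,dy .
$$

The constant $\varphi_b''$ is $\Omega(h^2)$.

Let $\epsilon=Z^{-C}$ for a large constant $C$. We write $O^*(\cdot)$ for a bound up to a factor $Z^{O(1)}$ whose exponent does not depend on $C$. Light group $(b,i)$ has mass $\epsilon\ell_{bi}$ and label $q_{bi}=q_b^*+\epsilon\tau_{bi}$. The capacity is

$$
S=\sum_aG_a(p_a)+\epsilon\Big[\sum_bW_b\,(D_b^--\rho_b^-g_b^-)+\varsigma t\Big].
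$$

The target revenue is

$$
R_0=S+\sum_aF_a(p_a)+\epsilon\sum_{b,i}\ell_{bi}f(q_{bi},p_b^-)+\epsilon^2\sum_b\varphi_b(0).
$$

*Step 3: good solutions have a standard form.* Consider a feasible solution with revenue at least $R_0-\epsilon^2$. By (1), its total profit is at least $R_0-S-\epsilon^2$.

The light groups contribute $O^*(\epsilon)$ to this profit. Also, $\sum_aF_a(p_a)$ is within $O(m\eta^2)$ of the profit of the anchor groups at their ideal prices. So the anchor groups lose at most $O(m\eta^2)+O^*(\epsilon)=O(h^3)$ relative to their ideal prices. By (4), each of them pays a price within $h/2$ of its $p_a$. These $2m$ neighborhoods are disjoint, so each contains exactly one of the $J$ prices. Call that price $p_a+\epsilon\delta_a$.

Let $\Delta=\max_a|\epsilon\delta_a|$. The anchors earn at most $\sum_aF_a(p_a)-\Omega(\Delta^2)$. Per unit mass, light group $(b,i)$ earns at most $f(q_{bi},p_b^-)+O(\Delta)+O^*(\epsilon)$. If it uses a price outside block $b$, this bound drops by $\Omega(h^2)$, by strong concavity of $f(q_b^*,\cdot)$. Therefore

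$$
\Delta^2+\epsilon h^2\,\mathbf 1\{\text{some light group leaves its block}\}=O^*(\epsilon\Delta+\epsilon^2).
$$

It follows that $\delta_a=O^*(1)$ and, for large $C$, that no light group leaves its block.

*Step 4: expansion.* Take any assignment of this standard form. Let $U_b$ be the set of light groups in block $b$ that pay the upper price, and put

$$
y_b=\sum_{i\in U_b}\ell_{bi},\qquad\mu_b^+=y_b,\qquad\mu_b^-=W_b-y_b,\qquad\delta_a=\frac{\mu_ag_a}{H_a}+e_a .
$$

To first order, the demand at price $a$ is $G_a(p_a)+\epsilon(\mu_aD_a-\rho_aH_a\delta_a)$. Summing and using (5),

$$
\text{slack}=\epsilon\Big[\sum_a\rho_aH_ae_a-\varsigma\Gamma\Big]+O^*(\epsilon^2),\qquad\Gamma=\sum_b\sum_{i\in U_b}(z_{bi}-z_{b,i-1})-t\in\mathbb Z .\tag{8}
$$

The total profit is

$$
\sum_aF_a(p_a)+\epsilon\sum_{b,i}\ell_{bi}f(q_{bi},p_b^-)+\epsilon^2\Big[\sum_a\big(\mu_ag_a\delta_a-\tfrac12H_a\delta_a^2\big)+\sum_b\gamma_b\sum_{i\in U_b}\ell_{bi}\tau_{bi}\Big]+O^*(\epsilon^3).
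$$

Completing the square, the first sum in the bracket equals $\sum_b\varphi_b(y_b)-\frac12\sum_aH_ae_a^2$. For the second, slide the intervals $T_{bi}$ with $i\in U_b$ leftward until they fill $[0,y_b]$. This gives

$$
-\gamma_b\sum_{i\in U_b}\ell_{bi}\tau_{bi}=\varphi_b(y_b)-\varphi_b(0)+\varphi_b''X_b,\qquad X_b=\sum_{i<i',\ i\notin U_b,\ i'\in U_b}\ell_{bi}\ell_{bi'} .
$$

Here $X_b=0$ if $U_b$ is a prefix of its list, and $X_b=\Omega(1)$ otherwise. By (1),

$$
\text{revenue}=R_0-\epsilon^2\Big[\sum_b\varphi_b''X_b+\frac12\sum_aH_ae_a^2\Big]-\text{slack}+O^*(\epsilon^3).\tag{9}
$$

*Step 5: the gap.* Suppose the list problem has a solution. Choose the corresponding prefixes, so that $\Gamma=0$ and every $X_b=0$. Set all $e_a$ to zero except one. By (8) and continuity, some value of size $O^*(\epsilon)$ for that one makes the slack exactly zero. Then (9) gives $R^*\ge R_0-O^*(\epsilon^3)$.

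Suppose there is no solution. Then in every feasible assignment of standard form, some $X_b>0$ or $|\Gamma|\ge1$. In the latter case, (8) forces $|\sum_a\rho_aH_ae_a|\ge1/2$ or a slack of at least $\epsilon/3$. In all cases, (9) and Step 3 give $R^*\le R_0-\epsilon^2Z^{-O(1)}$, once $C$ is large. The exponent here does not depend on $C$, so a large $C$ separates the two cases.

*Step 6: rounding.* Round the types, the masses and $S$ to dyadic rationals, with relative error at most $\epsilon^3$. By Lemma 1, $R^*$ changes by $O^*(\epsilon^3)$. The types remain distinct, since their labels differ by at least $\epsilon Z^{-O(1)}$. Multiply the masses and $S$ by a common denominator to obtain integer group sizes.

These data and $R_0$ can be computed in polynomial time. Only $O(\log Z)$ bits are needed. Derivatives of $d$ are obtained by finite differences, and $\theta(q)$ and $q_b^*$ by bisection. The instance has $J=2m$ prices and $4m+\sum_bn_b$ groups.

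*Step 7: consequences.* With lists $\{0,z_b\}$ the list problem is Subset Sum, so $PP$ is NP-hard.

ETH asserts that, for some $\delta>0$, 3-SAT on $v$ variables has no $O(2^{\delta v})$ algorithm. By the sparsification lemma [13] and the textbook reduction, it implies the following. For some $\delta'>0$, Subset Sum with $v$ numbers of $O(v)$ bits has no $O(2^{\delta'v})$ algorithm.

Split the numbers into $m$ batches, and list the subset sums of each batch. Our reduction builds, in time $2^{O(v/m)}v^{O(1)}$, an instance with $J=2m$ and $n\le2^{v/m}v^{O(1)}$. For a sufficiently large constant $m$, a $g(J)\,n^{o(J)}$ algorithm would solve it in time $O(2^{\delta'v})$. ∎

### C. Proof of Theorem 3

Fix an optimum. By Lemma 1, the buyers are groups $1,\dots,K$, and the solution stays optimal when the other groups are deleted. Merge clusters with equal prices.

Total demand is smooth and strictly decreasing in each price. So there is a multiplier $\lambda\ge0$ such that each cluster's profit $F_j$ at cost $\lambda$ is stationary at its price. This forces every price to exceed $\lambda$. A change that preserves total demand alters revenue and total profit by the same amount.

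*Step 1: prices are monotone.* Move a small mass to another price, and correct one price to preserve total demand. By stationarity, the correction has no first-order effect on profit. Hence each user pays a listed price that maximizes the profit $\pi(p)=(p-\lambda)d(\theta/p)$ from that user.

The function $\phi(z)=d(e^z)$ satisfies $\phi'=1+\beta\phi$ where it is positive. So $\phi'/\phi$ is strictly decreasing. For $p>p'$, the ratio $d(\theta/p)/d(\theta/p')$ is therefore strictly increasing in $\theta>p$. Thus a higher type never pays less than a lower type.

*Step 2: curvature.* Put $w=1-\lambda/p$ and $M=2-(1+\beta)w$. For a buyer with demand $D$, differentiation as in (7) gives

$$
\pi'=(1-\beta w)D-w,\qquad\pi''=MD_p .
$$

Averaging the first identity over a cluster shows that $1-\beta w>0$ at its price. Hence $M=(1-\beta w)+(1-w)>0$ there. By the second identity, $H_j=-F_j''>0$, and the cluster's demand has slope $-H_j/M_j$.

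*Step 3: no group is divided.* Suppose a group has positive mass at two prices $p_{(1)}>p_{(2)}$. Its profit has the same value $\bar\pi>0$ at both. Since $M$ is affine in $w$, it is positive between the two prices, and $\pi$ is strictly concave there. The slopes $g_j=\pi'(p_{(j)})$ therefore satisfy $g_1<0<g_2$. The group's demands satisfy $D_1<D_2$. Set

$$
\zeta=\frac{D_2-D_1}{g_2/M_2-g_1/M_1}>0 .
$$

Move mass $\varepsilon$ of the group from $p_{(2)}$ to $p_{(1)}$. Change $p_{(1)}$ by $\varepsilon\zeta g_1/H_1$ and $p_{(2)}$ by $-\varepsilon\zeta g_2/H_2$. By the choice of $\zeta$, total demand changes by $O(\varepsilon^2)$. A further price change of order $\varepsilon^2$ restores it. Revenue then changes by

$$
\varepsilon^2\Big(\zeta-\frac{\zeta^2}2\Big)\Big(\frac{g_1^2}{H_1}+\frac{g_2^2}{H_2}\Big)+O(\varepsilon^3).
$$

It remains to prove $\zeta<2$. This says that $2\pi'/M-D$ is larger at $p_{(2)}$ than at $p_{(1)}$. Write $v=p-\lambda$. At both prices $vD=\bar\pi$, so

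$$
\frac{2\pi'}M-D=\frac{(1-\beta)wD-2w}{M}=\frac{(1-\beta)\bar\pi-2v}{2\lambda+(1-\beta)v}.
$$

The last denominator equals $pM$, which is positive between the two prices. The last expression has derivative

$$
-\frac{4\lambda+(1-\beta)^2\bar\pi}{\big(2\lambda+(1-\beta)v\big)^2}
$$

in $v$. This is negative, because $M>0$ excludes the case $\lambda=0$, $\beta=1$. Hence $\zeta<2$, and revenue strictly increases for small $\varepsilon$. This contradicts optimality. ∎

### D. Proof of Theorem 4

Here $d(x)=\min\{(x-1)^+,1\}$. Take a Subset Sum instance with positive integers $z_1,\dots,z_m$, total $W$, and integer target $0<t<W$. Create:

- $6W$ users of type $10$;
- $6W$ users of type $6$;
- for each $i$, a middle group of $z_i$ users of type $7.5$.

Set $S=13W-t/2$, $\lambda=1$ and $R_0=S+38W$.

Types $10$ and $6$ have ideal prices $5$ and $3$, with demand $1$ and profits $4$ and $2$. Missing the ideal price by $y$ loses at least $\min\{y,1\}/3$ per user. A middle user yields profit $2$ at both of these prices, and demands $1/2$ at price $5$ and $1$ at price $3$. So if a subset sums to $t$, charging it the price $5$ fills the capacity and earns $R_0$.

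Now consider any feasible solution. The profit from a middle user never exceeds $2.75$. If type $10$ or type $6$ misses its ideal price by at least $1$, then (1) bounds revenue by $R_0-2W+0.75W$.

Otherwise the two prices are $5+y_1$ and $3+y_2$, with $|y_1|,|y_2|<1$. Let $y=|y_1|+|y_2|$, and let $z$ be the number of middle users at the upper price. All demands, and the profit from a middle user, are 1-Lipschitz in the price. Hence

$$
\text{revenue}\le R_0-Wy-\text{slack},\qquad\big|\text{slack}-(z-t)/2\big|\le7Wy .
$$

If $z\ne t$, then $\text{slack}+7Wy\ge1/2$, and revenue is at most $R_0-1/14$.

To make the types distinct, multiply the middle types by distinct rational factors in $[1,1+1/(30R_0)]$, in any order. By Lemma 1, the revenue of each partition rises by between $0$ and $1/30$. So $R^*\ge R_0$ if a subset sums to $t$, and $R^*\le R_0-1/14+1/30$ otherwise. In the first case, every optimal partition clusters such a subset with type $10$ and the other middle groups with type $6$. This proves NP-hardness.

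Finally, take $(z_1,z_2)=(1,2)$ and $t=2$, and give the group of size $1$ the larger type. Numbering the four groups by decreasing type, the only optimal partition is $\{1,3\},\{2,4\}$. ∎
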